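# LTMADS WITH COMPLETE POLLING NEED NOT PRODUCE A CLARKE STATIONARY LIMIT POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** LTMADS is the randomized instance of mesh adaptive direct search proposed by Audet and Dennis. Its refining directions are dense with probability one when the whole sequence of iterates converges. We show that this hypothesis cannot be dropped.

For every $n\ge4$ we construct a Lipschitz objective and a compact feasible region in $\mathbb R^n$. The hypertangent cone is nonempty at every feasible point, and the global minimizer is the only Clarke stationary point. We apply LTMADS with the maximal positive basis, complete polling and an empty SEARCH. With positive probability, the mesh size tends to zero and yet no limit point is stationary. The problem is fixed in advance and does not depend on the random draws.

**Key words.** Mesh adaptive direct search, LTMADS, counterexample, refining directions, Clarke stationarity, hypertangent cone.

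## 1. Introduction.

The mesh adaptive direct search (MADS) algorithms of Audet and Dennis [5] minimize a function $f$ over a set $\Omega\subset\mathbb R^n$ by assigning the value $+\infty$ to infeasible points. For Lipschitz $f$, the limit of a refining subsequence is Clarke stationary if its hypertangent cone is nonempty and the refining directions are dense in that cone [5, Theorem 3.13]. The first condition concerns the problem. The second concerns the run, and an implementation has to enforce it.

LTMADS was designed for this purpose. It draws one random direction $b(\ell)$ for each mesh size $4^{-\ell}$ and reuses it whenever that mesh size recurs. Every $b(\ell)$ must therefore be polled at some unsuccessful iteration. If the whole sequence of iterates converges, the refining directions are almost surely dense [5, Theorem 4.4]. Theorem 4.3 of [5] asserts, without that assumption, that the poll directions along a refining subsequence are almost surely dense.

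We ask whether LTMADS almost surely has at least one stationary limit point when convergence of the iterates is not assumed. The answer is no.

**THEOREM 1.1.** *Let $n\ge4$. There are a compact set $\Omega\subset\mathbb R^n$, a Lipschitz function $f:\mathbb R^n\to\mathbb R$ and a point $x_0\in\Omega$ with the following properties.*

*(a) The set $\Omega$ is star-shaped with respect to every point of a ball centered at $0$. The function $f$ is positively homogeneous, and positive away from $0$. The hypertangent cone is nonempty at every point of $\Omega$, and $0$ is the only Clarke stationary point.*

*(b) Run LTMADS from $x_0$ with the maximal positive basis, complete polling and an empty SEARCH. With positive probability, the mesh size tends to zero and $f(x_k)>1$ for all $k$. On this event no limit point is Clarke stationary, and no refining subsequence has poll directions that are asymptotically dense in the hypertangent cone at its limit.*

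Thus the hypothesis of [5, Theorem 4.4] cannot be weakened to bounded iterates and vanishing steps, and [5, Theorem 4.3] does not hold as stated. The proof of the latter treats the frames along a refining subsequence as independent draws, although the subsequence depends on those frames. The erratum [4] concerns a different statement.

The closest earlier work is Example 1 of Audet, Bouchet and Bourdin [3]. There, a tailored SEARCH makes the iterates jump between two points, so that a prescribed dense family of trial directions is always tried at the wrong place. The principle of evading directions by changing location comes from that example. We obtain the evasion from the POLL alone, against directions unknown when the problem is built.

Other negative results concern finitely many poll directions [1], discontinuous objectives [2], or random poll sets that too often contain no descent direction [9]. Recent treatments of Clarke stationarity keep the density of refining directions as an assumption [6, 7].

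The construction rests on one feature of LTMADS: every frame contains a random coordinate direction. We build a countable set $T$ of feasible points along which these directions carry the iterates, over long distances and with almost no decrease in $f$. Branchings of $T$ reveal the next vector $b(\ell)$ approximately. The iterates are then led to a place where that vector is useless. The region $\Omega$ is a union of thin cones with apexes in $T$.

Section 2 fixes the algorithm and the scales. Section 3 shows how to guide the iterates, and Section 4 how to identify $b(\ell)$. Section 5 assembles $T$. Section 6 defines $f$ and $\Omega$ and proves Theorem 1.1.

**Notation.** We write $N=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. A vector $v$ is *hypertangent* to $\Omega$ at $x$ if $y+tw\in\Omega$ for all $y\in\Omega$ near $x$, all $w$ near $v$ and all small $t>0$. A point $x$ is *Clarke stationary* if $f^\circ(x;v)\ge0$ on the Clarke tangent cone, which contains every hypertangent vector. A *refining subsequence* consists of unsuccessful iterations whose mesh sizes tend to zero.

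## 2. Preliminaries.

### 2.1. The algorithm.

We recall LTMADS from [5, Section 4.1]. An iteration has *level* $\ell$ if its mesh size is $4^{-\ell}$. The first level is $0$. A failure raises the level by one, and a success lowers it by one unless it is $0$.

An iteration of level $\ell$ polls $2n$ *steps* from the incumbent. They all have $\infty$-norm $2^{-\ell}$, called the *step length*, and are of two kinds.

- The *$\beta$-steps* are $\pm2^{-\ell}\beta(\ell)$, where $\beta(\ell)=\pm2^{-\ell}b(\ell)$. One uniformly chosen coordinate $\hat\imath(\ell)$ of $\beta(\ell)$ equals $-1$. The others are independent and uniform in $2^{-\ell}\mathbb Z\cap(-1,1)$. The vectors $\beta(\ell)$ are independent, and we regard them as drawn in advance.
- The *column steps* are $\pm4^{-\ell}$ times the columns of a freshly drawn lower triangular matrix of order $n-1$. Its diagonal entries are $\pm2^\ell$, and its subdiagonal entries are independent uniform integers in $(-2^\ell,2^\ell)$. Its rows are assigned to the coordinates in $N\setminus\{\hat\imath(\ell)\}$ by a random permutation.

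Each column step has one coordinate equal to $0$ and another equal to $\pm2^{-\ell}$. The last column gives the *axis steps* $\pm2^{-\ell}e_j$, whose *axis index* $j$ is uniform in $N\setminus\{\hat\imath(\ell)\}$. Every other column contains a subdiagonal entry.

Polling is complete: the best poll point is accepted if it strictly improves on the incumbent. Ties are broken by the order of the frame. After a failure the incumbent is kept.

Given a set $T$ and a function $\varphi:T\to\mathbb R$, the *ideal run* is the run of LTMADS on the function equal to $\varphi$ on $T$ and to $+\infty$ elsewhere. Sections 3 to 5 concern ideal runs.

### 2.2. Scales and cells.

Put $K=2^{18}n$. Fix $a\in(2,3)^n$ with $1,a_1,\dots,a_n$ linearly independent over $\mathbb Q$. Fix $\kappa\in(0,1/4)$ outside the field $\mathbb Q(a_1,\dots,a_n)$, so small that

$$\|x-a\|_\infty\le3\kappa,\ j\ne j'\quad\Longrightarrow\quad x_j/x_{j'}\text{ is not a quotient of integers of modulus}\le32K. \tag{2.1}$$

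The construction has *stages* $m\ge m_0$, where $m_0$ is large. At stage $m$ we use

$$h=2^{-m-1},\qquad L=m+5,\qquad \delta=2^{-L}=h/16,\qquad \theta=2^{-m/20},\qquad \lambda=\theta^6.$$

The positive constants $c,C$ and those in $O(\cdot)$ do not depend on $m$ or $m_0$.

The *lattice points* of stage $m$ are the points of $a+\delta\mathbb Z^n$. An iteration of level $\ell\in[m-11,L]$ is *irregular* if some subdiagonal entry, multiplied by $4^{-\ell}$, lies in $\delta\mathbb Z$. Given the past, this has probability $O(2^{-m})$. In a regular iteration, the axis steps are the only column steps that can join two lattice points.

For each value of $\hat\imath(\ell)$, split the possible values of $\beta(\ell)$ into *cells* by a grid of side $\ell^{-3}$. A cell $E$ has an index $\hat\imath(E)$ and a fixed representative $\beta_E$. It is *generic* if

$$\operatorname{dist}(2^{16}\beta_j,\mathbb Z)\ge\ell^{-2}\qquad\text{for all }\beta\in E,\ j\ne\hat\imath(E). \tag{2.2}$$

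The same bound then holds, up to a constant factor, for $2^s\beta_j$ with $0\le s\le16$.

A *memory* of stage $m$ is a list of generic cells $E_\ell$, for $m-11\le\ell\le m+4$. It is *correct* if $\beta(\ell)\in E_\ell$ for all these $\ell$. In that case no $\beta$-step of these levels joins two lattice points.

A cell $E$ of level $L$ is *admissible* for the memory if it is generic and, for every remembered level $\ell$,

$$\operatorname{dist}(\beta_j\pm2^{L-\ell}\beta'_j,\mathbb Z)\ge L^{-2}\qquad\text{for all }\beta\in E,\ \beta'\in E_\ell,\ j\ne\hat\imath(E). \tag{2.3}$$

These are boundedly many conditions, so the cell of $\beta(L)$ is inadmissible with probability $O(m^{-2})$. We list the admissible cells in increasing order of the sum of the coordinates of $\beta_E$.

## 3. Guiding the iterates.

The axis index is random, so a guiding set must offer a success for every index. It must also prevent long runs of successes, which would coarsen the mesh. Finally, it must keep the iterates from spreading.

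### 3.1. Legs.

Fix a stage and a memory. Put $i=\hat\imath(E_m)$ and $J=N\setminus\{i\}$. A *slab* is a set

$$\Lambda=\{o+hz:\ z\in\mathbb Z^n,\ 0\le z_i<R\},$$

where $o$ is a lattice point and $R\in\{3,5,511\}$. Its *rows* are the level sets of $z_i$.

**DEFINITION 3.1.** *Let $\sigma\in\{\pm1\}^J$ and $Q(z)=\sum_{j\in J}\sigma_jz_j$. For $k\in\mathbb Z$, block $k$ consists of the points of the slab such that*

$$\sum_{j\in N}z_j\equiv k\pmod 2\qquad\text{and}\qquad 0\le Q(z)-268k\le271.$$

*The number $\xi=Q(z)-268k$ is the phase. The tail of a block is its part with $\xi\ge268$, and there we put $\omega(z)=\xi-268$. The union of the blocks is a leg with sign vector $\sigma$.*

The values of $\varphi$ on a leg are ordered as follows.

1. Each block is lower than the preceding one.
2. Outside the tail of a block, the value is a strictly decreasing function of the phase. The tail is lower than the rest of the block.
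3. On a tail, the value is a strictly increasing function of a quantity $Y(z)$.

To define $Y$, reflect and rescale so that $\sigma=(1,\dots,1)$ and $h=1$. Start from a tail point $z$ with step length $1$, use only axis steps, and stop at the first point $z^*$ of the next tail. This does not involve rule 3, and we show below that it takes boundedly many iterations.

If $\omega(z^*)\le1$, let $z^\circ$ be $z^*$ or $z^*+2e_j$ with equal probabilities, where $j$ is uniform in $J$. Otherwise let $z^\circ=z^*$. The joint law of $(z^\circ-z)_J$ and $\omega(z^\circ)$ depends only on $\omega(z)$ and on the indices in the memory.

With probability at least $c$, all the axis indices drawn lie in $J$. The successful steps then have lengths $1$, $2$, and thereafter multiples of $4$. In that case

$$\omega(z^*)\equiv\omega(z)-1\pmod4. \tag{3.1}$$

Hence $\omega(z)\mapsto\omega(z^\circ)$ is an irreducible Markov chain on four states. Its Poisson equation gives vectors $\mu,\chi(0),\dots,\chi(3)\in\mathbb R^J$ such that, from every state,

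$$\mathbb E\big[(z^\circ-z)_J+\chi(\omega(z^\circ))-\chi(\omega(z))\big]=\mu. \tag{3.2}$$

Here $\mu$ is the stationary mean displacement. The step of length $2$ has its index uniform in $J$, so $\mu_j\ge2/(n-1)$ for every $j\in J$. We set

$$Y(z)=\operatorname{dist}\big(z_J+\chi(\omega(z)),\ \mathbb R\mu\big).$$

For general $\sigma$, write $\mu^\sigma=(\sigma_j\mu_j)_{j\in J}$. The *center line* of the leg is $o_J+\mathbb R\mu^\sigma$, and distances to it are measured in the coordinates $J$. There are finitely many patterns of indices, so all constants are uniform.

**LEMMA 3.2.** *Fix the vectors $\beta(\ell)$ and a correct memory. Consider the ideal run on a leg, or on its intersection with a half-space $\{\sigma_rz_r\ge\text{const}\}$, $r\in J$. Start it at distance $D$ from the center line, with step length between $2h$ and $2048h$.*

*Divide the run into cycles, beginning a new one at each iteration of step length $h$. Stop the run before any irregular iteration that lies in the first cycle or is the second in its cycle. Until then the following hold.*

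*(i) Step lengths lie between $h$ and $4096h$. Each cycle after the first advances by between $1$ and $C$ blocks. If such a cycle has no irregular iteration, its step lengths are at most $256h$.*

*(ii) Given the past, a cycle meets an irregular iteration with probability $O(2^{-m})$, and two with probability $O(4^{-m})$.*

*(iii) Except with probability $Ce^{-cm^2}$, cycle $\nu$ stays within $\max\{D-c\nu h,0\}+m^2h$ of the center line.*

*Proof.* Take $\sigma=(1,\dots,1)$ and $h=1$, and first consider regular iterations. Only axis steps can succeed.

An even step preserves the parity of $\sum_jz_j$. Along $e_i$ it gives no improvement. In the direction $-e_j$, $j\in J$, it can improve only within a tail. A step $se_j$ with $s$ even lands on the leg exactly when $(\xi+s)\bmod536\le271$. This gives the following table.

| step length $s$ | $2,\dots,128$ | $256$ | $512$ | $1024$ | $2048$ | $4096$ |
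|---|---|---|---|---|---|---|
| lands on the leg iff | $\xi+s\le271$ | $\xi\le15$ | $\xi\ge24$ | $\xi\ge48$ | $\xi\ge96$ | $\xi\ge192$ |
| new phase | $\xi+s$ | $\xi+256$ | $\xi-24$ | $\xi-48$ | $\xi-96$ | $\xi-192$ |

At step length $2$ the axis index lies in $J$, so the iteration succeeds outside the tails. Length $1$ is therefore polled only in a tail. There it succeeds, by $+e_j$ or by a change of row, and leads to a phase at most $4$ in the next block. After a success of length $2048$ we have $\xi\le175$, so length $4096$ fails. This bounds the step lengths.

Suppose the step lengths stay at least $256$. Successes of length $512$ or more lower $\xi$ and preserve it modulo $24$. A success of length $256$ requires $\xi\le15$ and adds $16$ modulo $24$. One of $\xi,\xi+16,\xi+32$ has its residue in $[16,23]$, so there are at most two such successes. Hence the step length is at most $128$ after boundedly many iterations.

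From then on, length $256$ is polled only after a success of length $128$, and it fails. The run reaches the tail of its current block in boundedly many iterations. In a cycle other than the first, this description applies from the start.

Within the tail only steps of length $2$ succeed, and they decrease $Y$. After one of them, the next attempt of length $2$ fails if it draws the same index. The time spent in a tail thus has bounded mean.

The first irregular iteration of a later cycle has step length at most $256$, and its axis steps are still available. It moves the iterate by $O(1)$ and leaves a step length between $2$ and $512$. The analysis above then applies again. This proves (i) and (ii).

For (iii), let $Y_\nu$ be the value of $Y$ at the start of cycle $\nu\ge2$. A cycle makes boundedly many moves other than those that decrease $Y$. So it stays within $Y_\nu+C$ of the center line, and $Y_2\le D+C$.

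Ignore irregular iterations for the moment. Let $z^{**}=z^*\pm2e_j$ be the first tail point polled from $z^*$. Define a gain $G_\nu\ge0$ as follows.

- If $\omega(z^*)\le1$, then $G_\nu=\frac12|Y(z^*)-Y(z^{**})|$.
- If $\omega(z^*)\ge2$, then $G_\nu=Y(z^*)-Y(z^{**})$ when $z^{**}$ is accepted, and $G_\nu=0$ otherwise.

Let $Y'$ be the value of $Y$ after this poll. Then $Y_{\nu+1}\le Y'$ and $|Y'-Y_\nu|\le C$. Conditionally on the past, (3.2) and a second-order expansion of the norm give

$$\mathbb E\,Y'=\mathbb E\,Y(z^\circ)-\mathbb E\,G_\nu\le Y_\nu+C/Y_\nu-\mathbb E\,G_\nu.$$

The gradient of the distance to $\mathbb R\mu$ is a unit vector orthogonal to $\mu$, so two of its coordinates differ by at least $c$. For large $Y_\nu$, it follows that $|Y(z^*)-Y(z^{**})|\ge c$ for at least one $j$. The expected gain is therefore at least $c$ when $\omega(z^*)\le1$. It is also at least $c$ when $\omega(z^*)\ge2$ and every index would be accepted.

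In the remaining case, the run leaves the tail from $z^*$ with probability at least $1/(n-1)$. By (3.1), an arrival with $\omega=3$ can then be followed by one with $\omega=2$, and that by one with $\omega=1$. So the expected total gain of three consecutive cycles is at least $c$.

Irregular iterations change these expectations by $O(2^{-m})$. Thus $Y_{\nu+3}-Y_\nu$ is at most a bounded variable whose conditional mean is at most $-c$ when $Y_\nu\ge C$. As in [8], for a small constant $\gamma>0$,

$$\mathbb E\big[e^{\gamma Y_{\nu+3}}\mathbf 1_{\text{not stopped}}\mid\text{past}\big]\le e^{-c}e^{\gamma Y_\nu}+C.$$

Iterating this bound and applying Markov's inequality gives (iii). ∎

### 3.2. Wires.

A *wire* is a finite sequence of legs whose center lines form a polygonal line, up to errors $O(h)$. Each leg is restricted to the tube of radius $m^3h$ about its center line and is lower than the preceding leg.

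Consecutive legs lie in the same slab, and their sign vectors agree in some coordinate $r$. At their common *corner* we place a *cut*, which is a hyperplane $x_r=\text{const}$. The old leg is kept before the cut and the new leg after it.

We also include every point of the old slab that lies in the first 256 layers past the cut and in the new tube. Those that belong to no block of the new leg are *entry points*. They are counted with the new leg and share one value, between the values of the two legs.

A *relay* is a corner at which a three-row leg of stage $m$ is followed by a leg of stage $m+1$. Let $i'=\hat\imath(E_{m+1})$.

- If $i'=i$, the new slab is the refinement of the old one and has five rows. The cut is as above.
- If $i'\ne i$, the old leg has $\sigma_{i'}=1$ and is cut at $x_{i'}=a_{i'}$. The new slab has spacing $h/2$, and its 511 rows cover the 256 layers past the cut. The new leg has sign $-1$ in coordinate $i$, and is kept where $x_i$ does not exceed the top row of the old slab.

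**LEMMA 3.3.** *Suppose that a run reaches a cut in a cycle other than the first, within $m^2h$ of the old center line. Suppose that the memories are correct and the iterations near the corner are regular. Then, after moving by $O(h)$, the run is in a block of the new leg. Its step length lies between $2h'$ and $2048h'$, where $h'$ is the new spacing.*

*Proof.* Step lengths are at most $256h$, so the first axis step across the cut succeeds. The next step length is at most $512h\le1024h'$.

Suppose the new incumbent is an entry point. Choose $k$ with $0\le Q-268k\le267$ for the new leg. The point has parity opposite to that of block $k$. For every axis index, a forward step or a change of row of length $h'$ reaches that block. Entry points have equal values, so the next success leads to a block. Its length lies between $h'$ and $1024h'$. ∎

## 4. Identifying the next direction.

A *station* of stage $m$ tests whether $\beta(L)$ lies in a given admissible cell $E$. It begins with two legs on a common center line, both with sign vector $(-1,\dots,-1)$.

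The first is the *collector*, of length $\theta^3$ and tube radius $2\alpha\theta^3$. Several wires may end at its initial cut, within $\alpha\theta^3$ of the center line. The constant $\alpha$ is so small that Lemma 3.2(iii) brings the run within $m^2h$ of that line by the end of the collector.

The second is the *test leg*, of length $\lambda$ and the usual radius. Its last block marks the position of the station. One row is chosen as the *tested row*, and in the last block we delete the points of that row with phase at least 72.

The points of that row and block with phase 70 or 71 form the set $P$ of *test points*. Only one of the two phases occurs, by parity. Hence

$$S(x)=\delta^{-1}\sum_{j\in N}(p_j-x_j)$$

does not depend on $p\in P$. For $s\in\mathbb N$ put

$$A_s=\Big\{p-\delta\tau:\ p\in P,\ \tau\in\mathbb N^n,\ \textstyle\sum_j\tau_j=s\Big\}.$$

We add the following sets. The function $\varphi$ is constant on each, lower than on the test leg, and decreasing along the list:

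$$A_1,\ A_3,\ A_7,\ A_{15},\qquad A_0+\delta E,\ A_1+\delta E,\ \dots,\ A_{12}+\delta E,\qquad A_{12},\ A_{14},\ A_{18},\ A_{26}. \tag{4.1}$$

The points of the sets $A_s+\delta E$ are called *shifted*. Exactly one coordinate of a shifted point agrees with the lattice. All other points of the construction are lattice points.

Three kinds of wires leave the station, all lower than the sets (4.1). Their first legs continue the center line.

- The *inconclusive* wire continues the test leg from its next block.
- There is a *negative* wire for each coset of $h\mathbb Z^n$ that meets $A_{15}$.
- There is a *positive* wire for each coset of $h\mathbb Z^n$ that meets $A_{26}$.

In the last two cases, the points of $A_{15}$ or $A_{26}$ in the coset occupy at most two adjacent rows. We take a three-row slab in the coset whose top row is the highest of these. We choose $o$ so that those points have $(z_i,Q)=(2,1)$ or $(1,0)$. The first leg begins with block $0$, from which the points with $(z_i,Q)=(2,0)$ are deleted.

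Thus $S\ge31$ on the first leg of a negative wire, and $S\ge42$ on that of a positive wire. On the test leg and the inconclusive wire, $S$ is a multiple of 16. Distinct outgoing wires lie in distinct cosets of $h\mathbb Z^n$.

**LEMMA 4.1.** *Suppose that the memory is correct, and that $\beta(L)$ lies in an admissible cell $E^*$ that does not precede $E$. Let the run enter the last block of the test leg within $m^2h$ of the center line. Assume that the iterations are regular and that*

$$\text{at shifted points, no subdiagonal entry times }4^{-\ell}\text{ is within }\delta L^{-2}\text{ of }\delta\mathbb Z. \tag{4.2}$$

*If the run is not in the tested row, it enters the inconclusive wire. Otherwise, after boundedly many iterations, it enters a positive wire if $E=E^*$ and a negative wire if $E\ne E^*$. In all cases it enters with step length $2h$.*

*Proof.* The row does not change within a block, which gives the first assertion. In the tested row the run reaches a point $p\in P$.

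By (2.2) and (2.3), no $\beta$-step of a remembered level joins two points that are each lattice or shifted. A column step has two coordinates in $\delta\mathbb Z$, so it never joins a lattice point to a shifted one.

At $p$, the steps of length at least $2h$ fail because of the deletion. Steps of length $h$ fail because the neighboring blocks are too far away. Axis steps of lengths $8\delta$, $4\delta$, $2\delta$ lead to $S=\pm8,\pm4,\pm2$, where there are no lattice points of the construction. So level $L$ is polled at $p$, and its axis step $-\delta e_j$ reaches $A_1$.

Suppose that a $\beta$-step of level $L$ reaches a shifted point:

$$p\pm\delta\beta(L)=p'+\delta(\beta-\tau),\qquad p'\in P,\ \beta\in E.$$

If $p'\ne p$, then $p'-p$ has a coordinate at most $-16\delta$, which is impossible. Comparing the integer coordinates shows that the sign is $+$, so $\beta=\beta(L)+\tau$. If $\tau\ne0$, then $E^*$ would precede $E$. Hence a shifted point is polled exactly when $E=E^*$, and complete polling then selects it.

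If $E\ne E^*$, the run moves to $A_1$. Downward axis steps of lengths $2\delta,4\delta,8\delta,16\delta$ take it through $A_3$, $A_7$ and $A_{15}$ into a negative wire. Each of the upward steps leads to $S=-1$ and fails.

If $E=E^*$, the run moves through points $p+\delta(\beta(L)-\tau)$. By (4.2), the only column steps that succeed there are downward axis steps. One of length $\delta$ is available until $\sum_j\tau_j=12$.

The step $+\delta\beta(L)$ fails by (2.2). The step $-\delta\beta(L)$ leads to $p-\delta\tau$, which by (4.1) is an improvement exactly when $\sum_j\tau_j=12$. The run therefore reaches $A_{12}$ with step length $2\delta$. It passes through $A_{14}$, $A_{18}$ and $A_{26}$ into a positive wire, since each upward step leads to $S=10$ and fails. ∎

## 5. Construction of the set $T$.

### 5.1. States.

A *state* consists of:

- a stage $m\ge m_0$ and a memory;
- a counter $t$ between $1$ and $m$ times the number of admissible cells;
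- a slab whose rows lie within $2^{\sqrt m}h$ of the hyperplane $x_i=a_i$.

The counter is bounded by a polynomial in $m$, and stage $m$ has $2^{o(m)}$ states. Each state has a station, which tests the $\lceil t/m\rceil$-th admissible cell.

An inconclusive or negative wire leads to the state with the same stage and memory, counter $t+1$, and the slab of that wire. A positive wire passes through one relay and leads to a state of stage $m+1$ with counter $1$. Its memory is obtained by dropping the oldest cell and appending the tested one. A wire is omitted if its target state does not exist.

We lay out the wires for all possible tested rows. Only those belonging to the rows eventually chosen will be part of $T$.

### 5.2. Placement.

Let $\Sigma=\{x:\max_j(x_j-a_j)=0\}$, the boundary of an orthant. Put

$$Z_m=\Big\{x\in\Sigma:\ \kappa+\tfrac1{m+1}\le\sum_j(a_j-x_j)\le\kappa+\tfrac1m\Big\},$$

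and let $Z_\infty$ be the subset of $\Sigma$ where the sum equals $\kappa$. The part of $Z_m$ in the facet $x_i=a_i$ is a convex layer, of thickness of order $m^{-2}$, over a simplex of dimension $n-2$. We draw center lines in these facets.

Every coordinate of $x/\|x\|$, for $x\in[1,4]^n$, is at least $1/(4\sqrt n)$. With $c_0=1/(12\sqrt n)$ it follows that

$$\min_jw_j\le\frac{\|w\|}{8\sqrt n}\ \text{ and }\ \max_jw_j\ge-\frac{\|w\|}{8\sqrt n}\quad\Longrightarrow\quad\operatorname{dist}(w,\mathbb Rx)\ge c_0\|w\|. \tag{5.1}$$

This applies in particular when $w$ is a difference of two points of $\Sigma$.

Let $y$ range over the vectors of $\delta\mathbb Z^n$ with $\|y\|\le2Kh$, and $\ell$ over the remembered levels. The *forbidden sets of a memory* are the lines spanned by the vectors

$$y+2^{-\ell}\beta_{E_\ell}. \tag{5.2}$$

The *forbidden sets of a station* testing $E$ are those of its memory, the lines spanned by

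$$y+\delta\beta_E,\qquad y+2\delta\beta_E,\qquad y+\delta\beta_E\pm2^{-\ell}\beta_{E_\ell}, \tag{5.3}$$

and the hyperplanes

$$\{x:\ v_jx_{j'}=v_{j'}x_j\},\qquad v=y+\delta\beta_E,\quad j\ne j'. \tag{5.4}$$

Their number is bounded independently of $m$. By (2.2) and (2.3), the vectors (5.2) and (5.3) and the pairs $(v_j,v_{j'})$ all have norm at least $c\delta m^{-2}$.

**LEMMA 5.1.** *There is $\eta>0$ such that, for large $m_0$, the stations and wires can be placed as follows.*

*(i) Each station is at distance at least $\eta$ from its forbidden sets. Each leg is at distance at least $\eta$ from those of its memory. The center lines of stage $m$ lie within $O(\lambda)$ of $Z_{m-1}\cup Z_m$.*

*(ii) Each wire has $O(1/\lambda)$ legs, with lengths of order $\lambda$. Its length within $2\theta^3$ of a station is $O(\theta^3)$. A positive wire has at least $c\theta/\lambda$ legs after its relay.*

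*(iii) Two legs that do not follow one another are at least $c\lambda$ apart, where $\lambda$ refers to the smaller stage. The only exceptions are legs of different outgoing wires of one station, within $\theta^3$ of that station.*

*Proof.* Call stations and relays *nodes*. Split each positive wire at its relay, so that each *piece* of wire has one memory and lies in one facet. Only boundedly many stages meet a given $Z_m$, so each choice below has to avoid $2^{o(m)}$ objects.

We first place the nodes of stage $m$, one at a time, in the middle third of $Z_m$. Each goes in its facet, or in the intersection of two facets for a relay that changes the facet. We keep it at distance $4\theta$ from the other nodes and the other facets. We also keep it at distance $\eta_1$ from its forbidden sets, using both memories for a relay.

This is possible for a small constant $\eta_1$. By (5.1), the $\eta_1$-neighborhood of a forbidden line meets $Z_m$ in a set of diameter $O(\eta_1)$. Such a set has relative measure $O(\eta_1)$ in the available region, since $n-3\ge1$.

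If a hyperplane (5.4) comes near $Z_m$, both of its normalized coefficients are bounded away from zero. We may assume $j\ne i$ and choose $j''\notin\{i,j,j'\}$. Its equation then varies at a rate at least $c$ along $e_j-e_{j''}$, a direction parallel to the layer. So its neighborhood also has relative measure $O(\eta_1)$.

Next we give each piece a straight *stub* of length $\theta$ at each end. At a station, the incoming stubs lie in a narrow cone about the backward center line, and the outgoing stubs in a narrow cone about the forward one. We make their mutual angles at least $\theta$. The incoming stubs cross the initial cut of the collector within $\alpha\theta^3/2$ of the center line, at mutual distances at least $c\theta^4$. At a relay, the two stubs are perpendicular to the cut and lie on opposite sides of it, or one in each facet. The free end of a stub is at distance at least $c\theta^2$ from every other stub.

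We now treat the pieces one at a time. We join the two free ends of a piece by two segments through an intermediate point of the layer. We require:

- that this point be at distance $\theta$ from the other facets;
- that the segments stay at distance $2\theta^3$ from all nodes and all other free ends;
- that they stay at distance $\theta^5$ from the stubs and the earlier segments of other pieces;
- that they stay at distance $\eta_1^2$ from the forbidden lines.

Each point to be avoided excludes intermediate points of volume $O(\theta)$. Each segment to be avoided is at distance at least $c\theta^3$ from the two free ends. It therefore excludes only points within $O(\theta^2)$ of two planes of dimension two. These have volume $O(\theta^2)$, because the facet has dimension at least three. The total is $2^{o(m)}\theta=o(m^{-2})$.

Each forbidden line excludes only points within $O(\eta_1)$ of two lines. These have relative measure $O(\eta_1)$, because $n-2\ge2$. An acceptable intermediate point therefore exists.

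Finally, choose $n-1$ independent sign vectors, including the one required for the first leg of the piece. The corresponding vectors $\lambda\mu^\sigma$ generate a grid based at the start of the piece. Take a bounded number of edges in the required direction, so as to clear the preceding leg. Then follow the broken line by a grid path within distance $O(\lambda)$, and erase loops. On the last stub, stop at the first vertex within $C\lambda$ of the final cut and prolong the last edge to that cut.

Consecutive edges are not opposite, so their sign vectors agree in some coordinate. Nonconsecutive edges are $c\lambda$ apart. Since $\lambda=o(\theta^5)$, the separations obtained above persist. The lemma holds with $\eta=\eta_1^2/2$. ∎

### 5.3. The values.

Given the tested rows, let $T$ be the union of the stations and wires. Each stage is finite, so $\overline T\subset T\cup Z_\infty$. Also $T\subset a+\mathbb Q^n$, and $T$ lies within $2\kappa$ of $a$ in the $\infty$-norm. Put

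$$V(m,t)=1+2^{-0.9m}-10Kht.$$

We first assign *base values*.

- The collector and the test leg of a state with stage $m$ and counter $t$ receive $V(m,t)$.
- The sets (4.1) and the outgoing legs of stage $m$ receive $V(m,t+1)$.
- After a relay, the base value decreases by equal amounts from leg to leg, down to $V(m+1,1)$.

By Lemma 5.1(ii), these amounts are $O(h)$. We obtain $\varphi$ by adding, at stage $m$, numbers in $[0,8^{-m}]$ that realize the orderings prescribed in Sections 3 and 4.

**LEMMA 5.2.** *The function $\varphi$ is Lipschitz on $T$, and $1<\varphi<2$.*

*Proof.* The bounds hold because $t$ is polynomial in $m$. Take distinct $p,q\in T$, and let $m$ be the smaller of their stages. If $\|p-q\|\ge c\lambda$, it suffices to note that $|\varphi(p)-\varphi(q)|=O(2^{-0.9m})$.

Otherwise Lemma 5.1(iii) shows that the base values differ by $O(h)$. If they are equal, then $|\varphi(p)-\varphi(q)|\le8^{-m}$ while $\|p-q\|\ge4^{-m-6}$.

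If they differ, then $\|p-q\|\ge\delta$. This is clear for two lattice points. A shifted point differs from a point of the test leg, in coordinate $\hat\imath(E)$, by a nonzero multiple of $\delta$. ∎

### 5.4. The ideal run.

Fix an initial state of stage $m_0$, with counter $1$ and a three-row slab within $O(h)$ of its facet $x_i=a_i$. We choose its cell of level $m_0-11$ to have index different from $i$ and to satisfy $|\beta_i|\ge1/2$.

We place its station at distance at least $5/m_0$ from the other facets, as the proof of Lemma 5.1 allows. Let $x_0$ be a block point halfway along its collector, within $O(h)$ of the center line. Fix values of $\beta(\ell)$, $m_0-11\le\ell\le m_0+4$, that make the initial memory correct.

Start the ideal run at $x_0$ with step length $2048h$. Call it *good* if none of the following events occurs at any stage $m$.

1. The cell of $\beta(L)$ is inadmissible.
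2. We have $m-\lfloor\sqrt m/2\rfloor\ge m_0$, and $\hat\imath$ is constant from that level to level $m$.
3. A cycle meets two irregular iterations or violates the bound of Lemma 3.2(iii).
4. An irregular iteration occurs within $m^4h$ of a corner or within $2\theta^3$ of a station.
5. Condition (4.2) fails.
6. All $m$ tests of the cell containing $\beta(L)$ are inconclusive.

**PROPOSITION 5.3.** *A good run passes through every stage, with correct memory and with levels in $[m-11,m+5]$ at stage $m$. For large $m_0$, the tested rows can be chosen so that the run is good with probability at least $1/2$.*

*Proof.* A good run follows each wire that it enters, by Lemmas 3.2 and 3.3. Indeed, it starts an ordinary leg within $O(m^2h)$ of the center line, stays far from the boundary of the tube, and ends within $m^2h$ of that line. The collector is covered by the choice of $\alpha$.

Other legs do not interfere, by Lemma 5.1(iii). Where outgoing wires overlap, the iterations are regular and the wires lie in different cosets of $h\mathbb Z^n$.

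By Lemma 4.1, the tests are negative or inconclusive until the cell of $\beta(L)$ is reached. One of its $m$ tests is positive, so the next memory is correct.

The wires that the run needs have not been omitted. A test moves the rows by at most $4h$, and a change of facet brings them back within $O(h)$ of $\Sigma$. Suppose the current facet has been in use since stage $m_1$. Then the rows are within $m^{O(1)}2^{-m_1}$ of it. Since event 2 does not occur, this is less than $2^{\sqrt m}h$.

For the probability, choose the tested rows independently and uniformly. We bound the probability that a given event at stage $m$ is the first to occur. The run visits $m^{O(1)}$ stations in that stage.

Event 1 has probability $O(m^{-2})$, and event 2 has probability $O(n^{-\sqrt m/2})$. For the other events, condition on all the vectors $\beta(\ell)$.

There are $m^{O(1)}2^m$ cycles, so event 3 has probability $m^{O(1)}2^{-m}$. Event 4 concerns $m^{O(1)}(\lambda^{-1}+\theta^32^m)$ cycles, together with boundedly many further iterations at each corner and test. Its probability is $m^{O(1)}(2^{-m}/\lambda+\theta^3)$. Shifted points are visited in only one test, so event 5 has probability $O(m^{-2})$.

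Until the run enters the last block of a test leg, it does not depend on the tested row of that station. Each test is therefore conclusive with conditional probability at least $1/511$. Event 6 has probability at most $(510/511)^m$.

These bounds are summable in $m$, and their total is less than $1/2$ for large $m_0$. By Fubini's theorem, some fixed choice of the rows has the same bound. ∎

From now on the rows, and hence $T$ and $\varphi$, are fixed.

## 6. The counterexample.

We now replace $(T,\varphi)$ by a problem $(\Omega,f)$ on which good runs are unchanged. The main point is that a poll point must not fall close to a segment joining a point of $T$ to the origin.

### 6.1. Two geometric estimates.

**LEMMA 6.1.** *If $p\in T$ has stage $m$, $q\in\overline T$ and $\|p-q\|\ge Kh$, then $\operatorname{dist}(p,\mathbb Rq)\ge c_0\|p-q\|$.*

*Proof.* The set $Z_\infty$ is much farther than $Kh$ from $p$, so by continuity we may take $q\in T$.

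If the distance is at least $c\lambda$ for the smaller stage, both points are within $o(\|p-q\|)$ of $\Sigma$, and (5.1) applies.

Otherwise the points lie on one leg, on consecutive legs, or at one station. If the facet is the same, then $|p_i-q_i|\le600h$. At a relay that changes the facet, the old point minus the new point is negative in coordinate $i'$ and at least $-4h$ in coordinate $i$. In both cases (5.1) applies again. ∎

**LEMMA 6.2.** *There is a constant $c_1>0$ with the following property for large $m_0$. Let $p\in T$ have stage $m$, and let $q\in T$ satisfy $\|p-q\|\le Kh$. Let $u$ be $0$ or a step polled at $p$ in a good run, excluding the steps of level $L$ at a test point. Then $w=q-p-u$ is zero or makes an angle at least $c_1$ with the line $\mathbb Rp$.*

*Proof.* Suppose that $w\ne0$ and the angle is less than $c_1$. Every coordinate of $w$ is then comparable to $\|w\|$, and $w_j/w_{j'}=p_j/p_{j'}+O(c_1)$. Also $\|w\|<2Kh=32K\delta$. For small $c_1$, condition (2.1) has two consequences.

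- (A) No two coordinates of $w$ lie in $\delta\mathbb Z$.
- (B) If two coordinates of $w$ lie within $O(\delta m^{-3})$ of $\delta\mathbb Z$, then $\|w\|=O(\delta m^{-3})$.

First let $u$ be zero or a column step. It has two coordinates $j,j'$ in $\delta\mathbb Z$. If $p$ and $q$ are lattice points, this contradicts (A).

If exactly one of them is shifted, then $\pm(w_j,w_{j'})$ is within $O(\delta m^{-3})$ of a pair $(v_j,v_{j'})$ from (5.4). That pair has norm at least $c\delta m^{-2}$. Hence $p$ is within $O(c_1+1/m)$ of a forbidden hyperplane, contrary to Lemma 5.1(i).

If both are shifted, (B) shows that $u$ is within $O(\delta m^{-3})$ of $\delta\mathbb Z^n$. By (4.2), $u$ is zero or an axis step. Coordinate $\hat\imath(E)$ of $w$ then lies in $\delta\mathbb Z$, so it vanishes. This is impossible.

Now let $u$ be a $\beta$-step. If its level is less than $L$, then $\pm w$ is within $O(\delta m^{-3})$ of one of the vectors (5.2) or (5.3). The latter occur only when exactly one of $p,q$ is shifted.

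If its level is $L$, then $p$ is shifted, and $p+u$ is a lattice point or a lattice point plus $2\delta\beta(L)$. Either $w\in\delta\mathbb Z^n$, contrary to (A), or $\pm w$ is again within $O(\delta m^{-3})$ of a vector (5.3).

In each remaining case $p$ is within $O(c_1+1/m)$ of a forbidden line. This contradicts Lemma 5.1(i) when $c_1$ is small compared with $\eta$. ∎

### 6.2. The objective and the feasible region.

Lemmas 6.1 and 6.2, the latter with $u=0$, show that

$$\Big\|\frac p{\|p\|}-\frac q{\|q\|}\Big\|\ge c\|p-q\|\qquad\text{for all }p,q\in T.$$

By Lemma 5.2, the formula $F(p/\|p\|)=\varphi(p)/\|p\|$ therefore defines a Lipschitz function on a subset of the unit sphere. A real Lipschitz function on a subset of a metric space extends to a Lipschitz function on the whole space [10]. We extend $F$ in this way and truncate it between its original positive bounds. Define

$$f(x)=\|x\|\,F(x/\|x\|),\quad f(0)=0,\qquad\quad \Omega=\bigcup_{q\in\overline T}\operatorname{conv}\big(\{q\}\cup\overline B_\rho(0)\big).$$

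Then $f$ is positively homogeneous, agrees with $\varphi$ on $T$, and has some Lipschitz constant $M$. The set $\Omega$ is compact and star-shaped with respect to every point of $\overline B_\rho(0)$. The radius $\rho>0$ is chosen last. In particular $\rho\le c_0/2$ and $M\rho\le1$.

**PROPOSITION 6.3.** *For small $\rho$, the random draws that produce a good ideal run produce the same iterates on $(\Omega,f)$.*

*Proof.* Let $y=p+u\in\Omega\setminus T$ be polled from an iterate $p$ of stage $m$. Write $y=(1-s)q+sv$, with $q\in\overline T$, $s\in[0,1]$ and $\|v\|\le\rho$. Since $\|q-v\|\ge1$, we have $s\le\|q-y\|\le\|u\|+\|p-q\|$. Hence

$$\operatorname{dist}(p,\mathbb Rq)\le\|u\|+s\rho\le2\|u\|+\tfrac{c_0}2\|p-q\|.$$

As $\|u\|\le4096\sqrt n\,h$, Lemma 6.1 forces $\|p-q\|<Kh$. Thus $q\in T$ and $s>0$.

The nonzero vector $q-y=s(q-v)$ makes an angle $O(\rho+h)$ with $\mathbb Rp$. By Lemma 6.2, $p$ must be a test point and the level must be $L$.

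All coordinates of $q-y$ are positive, so $q_j>p_j-\delta$ for every $j$. On the other hand, each point within $Kh$ of $p$ with base value $V(m,t+1)$ has some coordinate $j$ that is at most $p_j-\delta$.

- On the inconclusive wire, this holds because $Q$ is larger than at $p$.
- For the other lattice points, it holds because $S>0$.
- For shifted points built on $p$, it holds in coordinate $\hat\imath(E)$.
- For shifted points built on $p'\ne p$, it holds in a coordinate where $p'-p$ is at most $-16\delta$.

Therefore $\varphi(q)\ge V(m,t)$, and

$$f(y)\ge(1-s)\varphi(q)-Ms\rho\ge V(m,t)-3s\ge V(m,t)-6Kh.$$

The same frame contains a point of $A_1$, whose value is at most $V(m,t)-10Kh+8^{-m}$. Complete polling does not select $y$. ∎

### 6.3. Proof of Theorem 1.1.

Let $\hat x\in\Omega$. If $x\in\Omega$, $\|x+w\|\le\rho$ and $0<t<1$, then $x+tw=(1-t)x+t(x+w)$. It follows that

$$x+tw\in\Omega\qquad\text{and}\qquad\frac{f(x+tw)-f(x)}t\le-f(x)+M\|x+w\|. \tag{6.1}$$

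So $-\hat x$ is hypertangent at $\hat x$, and $f^\circ(\hat x;-\hat x)\le-f(\hat x)$. No point other than the interior global minimizer $0$ is stationary. This proves (a).

For (b), it remains to bring the algorithm from level $0$ to level $m_0-10$, where the step length is $2048h$, without leaving $x_0$. Let $i$ be the facet index of the initial state. Consider the following requirements on the vectors $\beta(\ell)$, $\ell\le m_0+4$, and on the frames of the first $m_0-10$ iterations.

- The remembered vectors have the values fixed in Section 5.4.
- For $1\le\ell\le m_0-11$, every step of level $\ell$ satisfies $|u_i|\ge2^{-\ell-1}$.
- For $\ell\le m_0-12$, the nonzero coordinates of each step have a common sign.

These requirements hold with positive probability. It suffices that $\hat\imath(\ell)\ne i$, that the last row of each triangular matrix be assigned to coordinate $i$, and that finitely many entries take suitable values.

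None of these steps leads from $x_0$ to $T$. There are three cases, with $\lambda$ and $h$ referring to stage $m_0$.

- A step of length at least $3/m_0$ changes the sum of the coordinates by more than its range on $T$.
- A step of length between $\lambda$ and $3/m_0$ cannot reach another facet. It changes $x_i$ by far more than the distance from $T$ to $\Sigma$.
- A shorter step can reach only the collector. It changes $x_i$ by at least $2048h$ and so leaves the slab.

Moreover, these poll points lie on no segment $[0,q]$ with $q\in\overline T$. For $q\in T$, the reason is that two distinct points of $a+\mathbb Q^n$ are never collinear with $0$. If $q\in Z_\infty$ were a multiple of a point of $a+\mathbb Q^n$, then an equation $q_j=a_j$ would put the multiplier in $\mathbb Q(a_1,\dots,a_n)$. The number $\kappa$ would then lie in that field too.

The union of these segments is compact, and $\Omega$ lies within $\rho$ of it. There are finitely many poll points, so for small $\rho$ they are all infeasible. The first $m_0-10$ iterations then fail.

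The later draws are independent of these requirements. By Propositions 5.3 and 6.3, the run then stays in $T$ and passes through every stage with conditional probability at least $1/2$. On this event the mesh size tends to zero and $f(x_k)>1$ for all $k$. Every limit point is nonzero, and hence not stationary.

Finally, let a refining subsequence converge to $\hat x$. By (6.1), there is an open cone of hypertangent directions about $-\hat x$ along which every short step from a feasible point near $\hat x$ is successful. From some index on, the frames of the subsequence contain no direction in this cone. ∎

## 7. Discussion.

LTMADS guarantees that each direction $b(\ell)$ is polled at an unsuccessful iteration, but it does not control where that iteration takes place. Theorem 1.1 shows that a fixed problem can exploit this freedom at every fine level, although the steps tend to zero and the constraint qualification holds everywhere.

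The conditional results of [5, Section 3] and [5, Theorem 4.4] are not affected. A guarantee without a hypothesis on the run needs either more structure on the problem or a change to the algorithm. The covering step of [3], which uses the locations of earlier trial points, is one such change.

The example concerns what can be proved, not typical performance. The probability it provides is extremely small, because a finite initial segment of the draws is prescribed. The proof uses $n\ge4$ to place the wires, both signs of the maximal basis, complete polling, and a nonconvex feasible region. It does not settle the cases of two or three variables, the minimal basis, opportunistic polling, or unconstrained problems.
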